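# Double Interpolation and Convergence by Taylor Truncation: A Short Proof for Double AFD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a function in the Hardy space $H^2(\mathbb D)$, and let $S_n$ be the $n$-th partial sum of its double adaptive Fourier decomposition (Double AFD). Qian, Wu, Qu and Wang showed that $S_n$ interpolates $f$ to second order at the selected parameters and converges to $f$ in norm. We give a self-contained proof in which convergence follows from two observations on a single step of the algorithm. The step cannot increase the Taylor tail of the reduced remainder, and the selected coefficient controls its Taylor polynomial. No orthonormal system, projection operator or limit function is needed for this. The same proof gives an explicit error bound for every $f$, and shows that Double AFD inherits every algebraic convergence rate of the Taylor series.

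## 1. Introduction: The Hardy space and Double AFD

The Hardy space $H^2=H^2(\mathbb D)$ of the unit disc consists of the functions

$$h(z)=\sum_{j\ge0}\hat h(j)z^j,\qquad \|h\|^2=\sum_{j\ge0}|\hat h(j)|^2<\infty .$$

Its inner product is also the normalized $L^2$ inner product of the boundary values. For $m\ge1$ we write $T_mh=\sum_{j<m}\hat h(j)z^j$. For $a\in\mathbb D$ put

$$e_a(z)=\frac{\sqrt{1-|a|^2}}{1-\bar az},\qquad \phi_a(z)=\frac{z-a}{1-\bar az}.$$

The normalized Szegő kernel $e_a$ has norm one and satisfies

$$\langle h,e_a\rangle=\sqrt{1-|a|^2}\,h(a).\tag{1}$$

Since $|\phi_a|=1$ on the unit circle, multiplication by $\phi_a$ preserves inner products.

The adaptive Fourier decomposition of Qian and Wang [7], or *Core AFD*, repeatedly subtracts the best multiple of a kernel $e_a$ and divides the difference by $\phi_a$. Qian, Wu, Qu and Wang [9] observed that one can divide by $\phi_a^2$ instead. Their *Double AFD*, or *D-AFD*, starts from $f_1=f\in H^2$. At step $k$ it selects $a_k\in\mathbb D$ so that

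$$c_k=\langle f_k,e_{a_k}\rangle\quad\text{satisfies}\quad |c_k|=\max_{z\in\mathbb D}\sqrt{1-|z|^2}\,|f_k(z)|,\tag{2}$$

and defines the next *reduced remainder* by

$$f_k=c_ke_{a_k}+\phi_{a_k}^2f_{k+1}.\tag{3}$$

Our $f_k$ is written $\tilde f_k$ in [9]. With $\Phi_0=1$ and $S_0=0$, set

$$\Phi_n=\prod_{k=1}^n\phi_{a_k}^2,\qquad \tilde B_k=\Phi_{k-1}e_{a_k},\qquad S_n=\sum_{k=1}^nc_k\tilde B_k .$$

The main result of [9], contained in its Lemma 1 and Theorem 1, is that this recursion is well defined, that

$$S_n(a_k)=f(a_k),\qquad S_n'(a_k)=f'(a_k),\qquad k=1,\dots,n,\tag{4}$$

and that

$$f=\sum_{k=1}^\infty c_k\tilde B_k\quad\text{in }H^2.\tag{5}$$

Two routes to (5) are offered in [9]. One adapts the proof for Core AFD in [7], and the other uses orthogonal projections. Both rely on the orthonormality of $\{\tilde B_k\}$, identify $c_k$ with $\langle f,\tilde B_k\rangle$, and sum the series by the Riesz–Fischer theorem. They then test the difference between $f$ and the sum against a kernel, and reach a contradiction with (2). The extension to weighted spaces in [6] gives no new convergence argument. The invariant subspace method of Coifman and Peyrière [1] gives convergence when $\sum(1-|a_k|)=\infty$, which is not assumed here.

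We replace that scheme by the direct estimate

$$\|f-S_n\|^2\le\|f-T_mf\|^2+3m\,|c_{n+1}|^2,\qquad m\ge1,\ n\ge0.\tag{6}$$

Its proof consists of Pythagoras' theorem for two vectors, used twice, and one average over a circle. The earlier arguments give no error bound for general $f$, and a rate is obtained in [8, 9] only by a separate argument on a subclass of $H^2$. Here convergence and error bounds come from the same inequality.

**Remark 1.** The ingredients have the following origins. The double zero comes, as in [9], from the first-order condition at a maximum. This condition is classical in best rational approximation [4]. The use of (2) as a pointwise bound on $f_k$ goes back to [7]. The monotonicity of Taylor tails is a variant of Robinson's energy delay inequality, which was applied to unwinding expansions by Qian [5] and by Coifman and Steinerberger [2, §2.4]. It is mentioned in [9, §4] as a heuristic. Qian's convergence proof for the unwinding series, reproduced in [2, §4.1], also compares the error with a Taylor tail. That proof depends on a factor $z^n$ in the remainder, which D-AFD does not provide.

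In §2 we justify the recursion and prove (4). In §3 we prove (6) and (5), which completes the proof of the main result. §4 derives convergence rates, and §5 contains a generalization and some questions.

## 2. Formulation of D-AFD and Double Interpolation

One lemma justifies every step of the algorithm.

**Lemma 1.** *Let $h\in H^2$. Then $|\langle h,e_z\rangle|$ attains its maximum over $z\in\mathbb D$. If $a$ is any maximum point and $c=\langle h,e_a\rangle$, then $(h-ce_a)/\phi_a^2\in H^2$.*

*Proof of Lemma 1.* We may assume $h\ne0$. By (1),

$$|\langle h,e_z\rangle|\le\sqrt{1-|z|^2}\,|T_mh(z)|+\|h-T_mh\|$$

for every $m$. So the continuous function on the left tends to zero as $|z|\to1$, and attains a positive maximum.

At a maximum point $a$, the derivative $\partial/\partial z$ of $\log\big((1-|z|^2)|h(z)|^2\big)$ vanishes. Hence

$$\frac{h'(a)}{h(a)}=\frac{\bar a}{1-|a|^2}=\frac{e_a'(a)}{e_a(a)} .$$

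By (1) we also have $h(a)=ce_a(a)$. Thus $h-ce_a$ and its derivative vanish at $a$, and the quotient by $\phi_a^2$ is holomorphic. It belongs to $H^2$ because $|\phi_a|$ is bounded below near the unit circle. $\square$

**Theorem 1 (Double interpolation).** *For every $f\in H^2$, the recursion (2)–(3) can be continued indefinitely in $H^2$, whichever maximum points are selected. Moreover,*

$$f-S_n=\Phi_nf_{n+1},\tag{7}$$

*and (4) holds.*

*Proof of Theorem 1.* Apply Lemma 1 to $f_1,f_2,\dots$ in turn. Multiplying (3) by $\Phi_{k-1}$ and summing over $k\le n$ gives (7). Since $\Phi_n$ vanishes at least twice at each of $a_1,\dots,a_n$, (4) follows. $\square$

Repeated parameters are allowed, and so is the case in which some $f_k$ is zero. The next two remarks express (4) in terms of projections. Neither is used in §3.

**Remark 2.** For $k\le n$ and $h\in H^2$, (1) gives

$$\langle\Phi_nh,\tilde B_k\rangle=\langle(\Phi_n/\Phi_{k-1})h,e_{a_k}\rangle=0.$$

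Taking $h=e_{a_{n+1}}$ shows that the unit vectors $\tilde B_k$ are orthogonal. Taking $h=f_{n+1}$ shows that $S_n$ is the orthogonal projection of $f$ onto $\operatorname{span}\{\tilde B_1,\dots,\tilde B_n\}$.

**Remark 3.** The abstract of [9] states double interpolation for the projection onto $\operatorname{span}\{e_{a_1},\dots,e_{a_n}\}$. For consecutively selected parameters, the span must be that of the $\tilde B_k$, as in the body of [9]. To see this, take $f=1+\frac12z^2e_b$ with $b\ne0$. Then

$$\sqrt{1-|z|^2}\,|f(z)|\le\sqrt{1-|z|^2}+\tfrac12|z|^2\le1=f(0),$$

so D-AFD selects $a_1=0$ and $a_2=b$. A function in $\operatorname{span}\{e_0,e_b\}$ whose derivative at $0$ equals $f'(0)=0$ is constant, whereas $f(b)\ne f(0)$.

For *jointly* optimal parameters the statement about kernels is true and classical [4], and Lemma 1 proves it as well. Suppose $R=\sum_{k\le n}\gamma_ke_{a_k}$ minimizes $\|f-R\|$ over all coefficients and parameters. Then $\gamma_ke_{a_k}$ is a best one-term approximation to $h=f-R+\gamma_ke_{a_k}$. So $a_k$ maximizes $|\langle h,e_z\rangle|$ and $\gamma_k=\langle h,e_{a_k}\rangle$. By Lemma 1, $f-R$ vanishes at least twice at $a_k$.

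## 3. Convergence of D-AFD

**Theorem 2 (Convergence).** *For every $f\in H^2$ and every choice of maximum points in (2), the estimate (6) holds and $\|f-S_n\|\to0$.*

*Proof of Theorem 2.* For $h\in H^2$, the function $\phi_{a_k}^2h$ vanishes at $a_k$ and is therefore orthogonal to $e_{a_k}$. Hence

$$\|c_ke_{a_k}+\phi_{a_k}^2h\|^2=|c_k|^2+\|h\|^2 .$$

For $h=f_{k+1}$ the function on the left is $f_k$. For $h=T_mf_{k+1}$ it still has the same first $m$ Taylor coefficients as $f_k$. Thus

$$\|f_k\|^2=|c_k|^2+\|f_{k+1}\|^2,\qquad \|T_mf_k\|^2\le|c_k|^2+\|T_mf_{k+1}\|^2.\tag{8}$$

Subtracting, we find that the tails do not increase:

$$\|f_{k+1}-T_mf_{k+1}\|^2\le\|f_k-T_mf_k\|^2\le\dots\le\|f-T_mf\|^2.\tag{9}$$

On the circle $|z|^2=m/(m+1)$, (2) gives $|f_k(z)|^2\le(m+1)|c_k|^2$. The mean of $|f_k|^2$ over this circle is $\sum_j|\hat f_k(j)|^2(1+1/m)^{-j}$. Therefore

$$\|T_mf_k\|^2\le\Big(1+\frac1m\Big)^{m-1}(m+1)|c_k|^2=m\Big(1+\frac1m\Big)^m|c_k|^2\le3m|c_k|^2.\tag{10}$$

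By (7), $\|f-S_n\|=\|f_{n+1}\|$. Adding the bounds (9) and (10) for $f_{n+1}$ gives (6). The equality in (8) shows that $\sum|c_k|^2\le\|f\|^2$, so $c_k\to0$. Now let $n\to\infty$ and then $m\to\infty$ in (6). $\square$

**Remark 4.** This proof avoids a step of [9, §3] that needs an adjustment. There the component of $e_a$ orthogonal to $\tilde B_1,\dots,\tilde B_N$ is treated as a multiple of $\Phi_Ne_a$. For $N=1$ and $a_1=0$, that component is $\bar aze_a$, while $\Phi_1e_a=z^2e_a$. The inequality needed in [9] remains true, by (7) and $|\Phi_N(a)|\le1$.

## 4. Convergence Rate of D-AFD

Parts (i) and (ii) below follow by iterating (6). Part (iii) is Theorem 2 of [9]. We include it for completeness, with the standard argument of DeVore and Temlyakov [3] that is used in [8, 9].

**Theorem 3.** *Let $f\in H^2$.*

*(i) For all $m\ge1$ and $n\ge0$,*

$$\|f-S_n\|^2\le\|f-T_mf\|^2+\Big(1-\frac1{3m}\Big)^n\|T_mf\|^2.$$

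*In particular, the convergence is geometric when $f$ is a polynomial.*

*(ii) If $s>0$ and $\|f-T_mf\|\le Am^{-s}$ for all $m\ge1$, then $\|f-S_n\|=O(n^{-s})$.*

*(iii) If $f=\sum_j\gamma_je_{b_j}$ with $b_j\in\mathbb D$ and $\sum_j|\gamma_j|\le M$, then $\|f-S_n\|\le M/\sqrt{n+1}$.*

*Proof of Theorem 3.* Put $d_n=\|f-S_n\|^2$ and $\tau_m=\|f-T_mf\|^2$. By (7) and (8), $|c_{n+1}|^2=d_n-d_{n+1}$. So (6) can be rewritten as

$$d_{n+1}-\tau_m\le\Big(1-\frac1{3m}\Big)(d_n-\tau_m).\tag{11}$$

Iterating from $d_0-\tau_m=\|T_mf\|^2$ proves (i).

For (ii), iterate (11) from $n$ to $2n$ to get

$$d_{2n}\le\tau_m+\exp\Big(-\frac n{3m}\Big)d_n.$$

Fix a positive integer $L$ with $\exp(-L/3)\le4^{-s}/2$, and take $m=2^j$, $n=L2^j$. The numbers $x_j=4^{js}d_{L2^j}$ then satisfy $x_{j+1}\le4^sA^2+x_j/2$, so they are bounded. Since $d_n$ is nonincreasing, $d_n=O(n^{-2s})$.

For (iii), Remark 2, (1), (2) and $|\Phi_n|\le1$ give

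$$d_n=\langle\Phi_nf_{n+1},f\rangle\le M\sup_{b\in\mathbb D}|\langle\Phi_nf_{n+1},e_b\rangle|\le M|c_{n+1}|.$$

Hence $d_nd_{n+1}\le d_n^2\le M^2(d_n-d_{n+1})$. As long as $d_{n+1}>0$, this gives $1/d_{n+1}\ge1/d_n+1/M^2$. Since $d_0\le M^2$, we obtain $d_n\le M^2/(n+1)$. $\square$

## 5. Generalization, Concluding Remarks and Questions

The proof of Theorem 2 uses only two properties of $\phi_{a_k}^2$: it is inner, and it vanishes at $a_k$. Theorems 2 and 3 therefore hold for every recursion

$$f_k=c_ke_{a_k}+u_kf_{k+1}$$

in $H^2$ in which (2) holds and $u_k$ is inner with $u_k(a_k)=0$, on setting $\Phi_n=u_1\cdots u_n$. This covers Core AFD, where $u_k=\phi_{a_k}$. It also covers the unwinding variant in which the whole inner factor of $f_k-c_ke_{a_k}$ is removed (compare [5]).

**Remark 5.** Since these bounds hold equally for Core AFD, they do not explain the advantage of D-AFD in the experiments of [9]. The rigorous comparison asked for there is not settled by this paper.

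**Remark 6.** If $f$ is holomorphic in a neighbourhood of the closed disc, Theorem 3(i) with $m=\lceil\sqrt n\,\rceil$ gives $\|f-S_n\|=O(\exp(-\delta\sqrt n))$ for some $\delta>0$. We do not know whether the convergence is geometric for every such $f$.
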